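\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\epsilon}

\title{The value of spatial clustering in\\ multi-resolution two-sample comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The divide-merge Markov tree rests on the premise that two-sample differences
are easier to detect when they cluster on a partition tree. We determine how
much easier, up to logarithmic factors. Two distributions on $[0,1)^p$, with
$p$ fixed, are separated in total variation, split their mass differently at
no more than $k$ nodes of a dyadic tree of known depth, and are otherwise
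arbitrary. The directions of the cuts are arbitrary and unknown. We find the
minimax sample size under any bound on the covering numbers of these nodes at
radii above $4\log_2 k$, and give one test that attains it without knowing the
bound. When the nodes come from the divide-merge chain without its stop state,
and $k$ is their expected number, the clustering parameter $\beta$ produces a
phase transition. At a small fixed separation the sample size is $k^{4/5}$ for
$\beta<1/2$ and $k^{2/3}$ for $\beta>1/2$. At $\beta=1/2$ it is $k^{3/4}$ if
$p=1$ and $k^{4/5}$ if $p\ge2$. If the pooled distribution is known, it is
$k^{1/2}$ in every case.
\end{abstract}

\section{Introduction}

Deciding whether two samples share a distribution is among the oldest problems
of nonparametric statistics. One family of methods cuts the sample space
recursively and asks, at each node of the resulting tree, whether the two
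distributions split their mass in the same proportion \citep{mw,holmes}.
\citet{sm} observed that the nodes where they do not tend to occur together.
Their divide-merge Markov tree (DMMT) models this by a hidden Markov chain on
the tree, in the style of \citet{crouse}, with a parameter $\beta$ for the
chance that a difference at a node persists in its child.

The question behind that work is how much clustering helps. Simulations
suggest that it does, but consistency theorems cannot measure the gain. For
signals in noise of known law, cluster detection is well studied \citep{acd}.
In the two-sample problem the structure that the distributions share is also
unknown, and it may be far more complex than their difference.

The closest results come from distribution testing. At a fixed separation,
comparing two distributions on $k$ known cells takes of order $k^{2/3}$
observations \citep{batu,valiant,cdvv}. For $k$ unknown intervals the order is
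$k^{4/5}$ \citep{dkn15}, and it is smaller on small discrete domains
\citep{dkn17}. For $k$ unknown rectangles in a fixed dimension $p\ge2$ it is
$k^{6/7}$ up to logarithms \citep{dkl}. These bounds count the differing
regions and make no use of their arrangement.

Here we find the dependence on the arrangement, for midpoint cuts, fixed
dimension, equal sample sizes and total variation distance at least $\eps$.
Suppose that there are at most $k$ differing nodes, and that they can be
covered by $N(h)$ subtrees of $h$ levels each. Up to logarithmic factors, the
minimax sample size is
\begin{equation}\label{eq:rate}
R(k,N,\eps)=\frac{k^{1/2}}{\eps^{2}}+\min_{1\le h\le D}
\left\{\frac{(k\,h^p)^{2/3}}{\eps^{4/3}}
+\frac{(k\,h^p\,N(h))^{2/5}}{\eps^{6/5}}\right\},
\end{equation}
where $D$ is the depth of the tree. The lower bound is for large $k$ and small
$\eps$, and leaves radii $h\le4\log_2k$ unconstrained. Clustering can
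therefore save a power of $k$. When $D$ is at most polynomial in $k$,
\eqref{eq:rate} also lowers the exponent $6/7$ to $4/5$ for dyadic trees,
with no clustering at all.

We then determine the sample size when the differing nodes are generated by
the chain of \citet{sm} with its stop state removed. This needs separate lower
bounds, because a random cluster need not be least favorable among sets with
its covering numbers. The exponent jumps at $\beta=1/2$, and in one dimension
the critical chain has an exponent of its own, $3/4$.

The reason for the gain is as follows. When a differing node holds less than
one observation on average, the evidence comes from rare pairs of nearby
observations. To read such a pair one must know the scale at which to compare
its labels, and the shared structure can hide that scale. A single observation
in a cluster reveals the approximate scale of all the differences near it. If
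the pooled distribution is known, then nothing needs to be revealed, and the
gain is at most logarithmic.

Several of our tools have precedents. The quadratic statistic and the pilot
sample follow \citet{cdvv} and \citet{dk}. Covering boxes by a few grids
follows \citet{dkp} and \citet{dkl}. Sample-dependent dyadic bins, and hiding a
scale by random stretching, appear in \citet{dkn17}, and masking a signal with
heavy shared atoms goes back to \citet{batu} and \citet{valiant}. We add a scan
that measures scale relative to nearby observations, and a lower-bound lemma
that builds the masking atoms from the signal itself, so that it applies to
irregular trees.

Section~\ref{sec:method} defines the problem and the test, and states the
results. Section~\ref{sec:examples} evaluates them in three examples, and
Section~\ref{sec:conclusion} discusses their limits. The proofs are in the
Supplementary Material.

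\section{Method}\label{sec:method}

\subsection{Partition trees, divide sets and sample size}

Let $\Omega=[0,1)^p$ and fix a depth $D$. An \emph{address} is a binary word,
and its length is its \emph{level}. A \emph{direction rule} assigns a
coordinate to each address. It turns addresses into boxes, called
\emph{nodes}. The empty address is $\Omega$, and the children $A_l,A_r$ of a
node $A$ are its two halves in the assigned coordinate. A pair of
distributions $(Q_1,Q_2)$ \emph{merges} at $A$ if
$Q_1(A_l)Q_2(A_r)=Q_2(A_l)Q_1(A_r)$, and otherwise \emph{divides} there.

\begin{definition}
For a set $\cS$ of addresses of level less than $D$, let $\cQ(\cS,\eps)$
consist of the pairs at total variation distance at least $\eps$ that, for
some direction rule, merge at every node of level less than $D$ outside $\cS$
and have proportional restrictions to every node of level $D$.
\end{definition}

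We call $\cS$ the \emph{divide set}. Write $\mu=(Q_1+Q_2)/2$ for the pooled
distribution and $\Delta=(Q_1-Q_2)/2$. No smoothness or boundedness is
assumed of $\mu$.

We observe $n$ independent draws from each distribution. Throughout, a
\emph{test} must reject with probability at most $0.1$ whenever $Q_1=Q_2$. It
\emph{succeeds on} $\cS$ if it rejects with probability at least $0.9$ at every
pair in $\cQ(\cS,\eps)$. For a family of divide sets, $n^*$ is the least $n$ at
which one test succeeds on all of them. For a random divide set, $n^*$ is the
least $n$ at which one test succeeds on $\cS$ with probability at least $0.9$.

\begin{definition}
The covering number $N_\cS(h)$ is the least size of a set of addresses such
that each member of $\cS$ equals, or descends by fewer than $h$ levels from,
one of them.
\end{definition}

Thus $N_\cS(1)=|\cS|$ and $N_\cS(D)\le1$, and fast decay means tight
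clustering. Constants $c,C,k_0,\eps_0>0$ depend only on $p$, and in
Section~\ref{sec:markov} also on $\beta$ and $\gamma$. We write $a\approx b$ if
$a/b$ and $b/a$ are at most $C\log^C(kD/\eps)$.

\subsection{The anchored scan}\label{sec:scan}

Form three independent Poisson samples, each with a Poisson$(n/4)$ number of
points from each group, and accept if the data run out. The first two, the
\emph{anchors} and the \emph{pilot}, are used without group labels. Points of
the third have label $+1$ or $-1$ according to their group.

\paragraph{Anchoring step}
On axis $j$, consider the dyadic intervals of length at least $2^{-D}$. Call
one \emph{occupied} if it is $[0,1)$ or contains the $j$th coordinate of an
anchor. The \emph{lag} of an interval is the number of levels up to the
smallest occupied interval containing it. For each $a=1,\dots,D$, the intervals
of lag $a$ form a disjoint family.

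The endpoints of the occupied intervals also cut the axis into some number $G$
of pieces. For each $0\le b\le\lceil\log_2G\rceil$, joining consecutive pieces
in runs of $2^b$ gives another disjoint family. A \emph{design} is a product of
$p$ families, one from each axis, and its members are \emph{cells}.

\paragraph{Pruning step}
For each integer $0\le i\le\log_2(200n)$, thin the pilot at rate $2^{-i}$. For
each design and each $i$, delete the cells that contain a point of the thinned
pilot. Let $M_0$ be the number of pruned designs.

\paragraph{Comparison step}
Let $X_E$ be the number of labelled points in a cell $E$, and $Y_E$ the sum of
their labels. For each pruned design compute
\[
T=\sum_E(Y_E^2-X_E),\qquad V=\sum_EX_E(X_E-1).
\]
Reject if $T>3\log(100M_0)\sqrt{2V}$ for at least one of them.

\medskip
The scan uses only the data and $D$. Empty cells contribute nothing, so for
fixed $p$ it runs in time polynomial in $n$ and $D$.

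\begin{theorem}\label{thm:upper}
The anchored scan has level at most $0.1$. For $n\ge2$ it succeeds on every
nonempty $\cS$ and at every $\eps\in(0,1]$ with
\[
n\ge C\log^C(nD)\,R(|\cS|,N_\cS,\eps).
\]
\end{theorem}
\begin{proof}
Given in Section~\ref{s:upper}.
\end{proof}

\subsection{The sample size for a given amount of clustering}

Let $D>4\log_2k$. A \emph{profile} is a nonincreasing function
$N:\{1,\dots,D\}\to\{1,\dots,k\}$ with $N(D)=1$ and with $N(h)=k$ for
$h\le4\log_2k$. The last condition excludes covering bounds that no set of $k$
nodes could meet. Imposing it on a given function changes \eqref{eq:rate} by at
most a factor $C\log^pk$.

\begin{theorem}\label{thm:profile}
Let $k\ge k_0$ and $\eps\le\eps_0$. For every profile $N$, the family of divide
sets with $N_\cS\le N$ has
\[
n^*\approx R(k,N,\eps).
\]
\end{theorem}
\begin{proof}
Given in Section~\ref{s:profile}.
\end{proof}

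\subsection{A phase transition under Markov clustering}\label{sec:markov}

Fix $\beta,\gamma\in(0,1)$ and generate $\cS$ from the root down. An address of
level $j<D$ joins $\cS$ with probability $\beta$ if its parent is in $\cS$, and
with probability $\gamma2^{-j}$ otherwise. The root joins with probability
$\beta$. These are the default transitions of \citet{sm}, with the probability
of stopping added to that of merging. Put $k=E|\cS|$. This has order $D$, $D^2$
or $(2\beta)^D$ as $\beta$ is below, at or above $1/2$. Only the states are
random. The directions, effects and shared structure remain arbitrary.

\begin{theorem}\label{thm:markov}
For this random divide set, $k\ge k_0$ and $\eps\le\eps_0$,
\[
n^*\approx\frac{k^{1/2}}{\eps^2}+
\begin{cases}
k^{4/5}\eps^{-6/5}&\text{if }\beta<1/2,\\
k^{4/5}\eps^{-6/5}&\text{if }\beta=1/2\text{ and }p\ge2,\\
k^{3/4}\eps^{-5/4}&\text{if }\beta=1/2\text{ and }p=1,\\
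k^{2/3}\eps^{-4/3}&\text{if }\beta>1/2.
\end{cases}
\]
The anchored scan attains these rates without knowing $\beta$ or $\gamma$.
\end{theorem}
\begin{proof}
Given in Section~\ref{s:markov}.
\end{proof}

The case $\beta>1/2$ is the easy one, since the tree then has logarithmic
depth. The critical case takes most of the work. There the depth has order
$\sqrt k$, which is too large to account for any improvement on $k^{4/5}$.

The differences among these rates arise from the unknown shared structure.

\begin{proposition}\label{prop:known}
If the test is also given $\mu$, then $n^*\approx k^{1/2}/\eps^2$ for every
profile in Theorem~\ref{thm:profile} and every $\beta$ in
Theorem~\ref{thm:markov}.
\end{proposition}
\begin{proof}
Given in Section~\ref{s:known}.
\end{proof}

\section{Examples}\label{sec:examples}

We evaluate Theorem~\ref{thm:profile} at a small fixed $\eps$. Each profile is
specified on the range $4\log_2k<h<D$.

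\subsection{Scattered differences}
For $N(h)=k$ we get $n^*\approx\min\{k^{4/5},(kD^p)^{2/3}\}$. The full cost of
scattering is paid once $D\ge k^{1/(5p)}$, so less depth is needed in higher
dimensions. In the next two examples we hold the depth at any such value, which
separates the effect of clustering from that of depth.

\subsection{Compact clusters}
Suppose that the differences lie in $g$ clusters of logarithmic height, at
unknown places and scales, so that $N(h)=g$. Then
\[
n^*\approx k^{2/3}+(kg)^{2/5}.
\]
Grouping the differences into clusters of size $t\le k^{1/3}$ divides the
sample size by $t^{2/5}$. At $t=k^{1/3}$ the problem is as easy as comparing two
distributions on $k$ known cells, and larger clusters bring no further gain.

\subsection{Clusters of a given dimension}
For $N(h)=\lceil k/h^s\rceil$ we get $n^*\approx k^{4/5}$ if $s\le p$, and
\[
n^*\approx k^{(2s+2p)/(3s+2p)}\qquad\text{if }s>p.
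\]
Such clustering improves the exponent exactly when $s$ exceeds the dimension of
the sample space. Every exponent between $2/3$ and $4/5$ occurs. The critical
Markov chain behaves as $s=2$.

\section{Conclusion}\label{sec:conclusion}

Spatial clustering can reduce the minimax sample size of two-sample comparison
by a power of the number of differences. Formula \eqref{eq:rate} gives the
reduction in terms of covering numbers. Under the divide-merge chain, the
exponent improves only when $\beta\ge1/2$, and in two or more dimensions only
when $\beta>1/2$.

These statements have limits. They are worst-case over the shared structure,
and they ignore constant and logarithmic gains, which may matter at practical
sample sizes. The logarithmic factors have exponents that grow with $p$. The
optimal test is a scan, and we make no claim that the DMMT posterior attains
the same rates. Finally, the lower bound for $\beta=1/2$ and $p\ge2$ chooses the
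cut directions unfavorably. We have not determined the critical exponent when
they are drawn uniformly at random.

\clearpage
\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

We write $U_B$ for the uniform distribution on a box $B$, and $\|\cdot\|$ for
the total mass of the absolute value of a signed measure.

\subsection{Proof of Theorem \ref{thm:upper}}\label{s:upper}

We analyze the scan with anchors and pilot of intensity $m\mu$, thinning
indices $i\le\log_2(400m)$, and a labelled sample of intensity $n\mu$. The
test of Section~\ref{sec:scan} is the case $m=n$, after halving $n$. Put
$\ell=\log(mnD)$ and $k=|\cS|$. The hypothesis implies
$\log(2k/\eps)\le C\ell$. The letter $L$ denotes a factor $C\ell^C$ that may
change from line to line.

\begin{lemma}\label{lem:witness}
For any pair in $\cQ(\cS,\eps)$ there are $b\le2k$ disjoint nodes $B$, each a
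child of a node in $\cS$, and numbers $0<\delta\le w\le1$, such that
\[
w/2<\mu(B)\le w,\qquad|\Delta(B)|\ge\delta,\qquad
b\delta\ge c\eps/\log^3(2k/\eps).
\]
\end{lemma}
\begin{proof}
Let $\eta=d\Delta/d\mu$, so that $|\eta|\le1$ and $\int|\eta|\,d\mu\ge\eps$.
Some power of two $u\in[\eps/4,1]$ has
$u\,\mu(|\eta|\ge u)\ge\eps':=c\eps/\log(2/\eps)$. Take the maximal nodes $B$ of
level at most $D$ and positive mass with $|\Delta(B)|/\mu(B)\ge u$. They cover
$\{|\eta|\ge u\}$ up to a null set, because $\eta$ is constant on nodes of
level $D$. Hence $\sum|\Delta(B)|\ge\eps'$.

The ratio $\Delta(A)/\mu(A)$ vanishes at the root, and passes unchanged from a
merging node to its children of positive mass. So each $B$ has its parent in
$\cS$. Discard those with $|\Delta(B)|<\eps'/(4k)$, which loses at most
$\eps'/2$. Sort the rest by the dyadic ranges of $\mu(B)$ and $|\Delta(B)|$ into
$C\log^2(2k/\eps)$ classes, and keep the class with the largest
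$\sum|\Delta(B)|$.
\end{proof}

\begin{lemma}\label{lem:quad}
Condition on the anchors. The scan has level at most $0.01$. Suppose that there
are at most $100m$ anchors, that some design has $s$ cells with
$\mu(E)\le w\le1$ and $|\Delta(E)|\ge\delta'$, and that
$sn\delta'^2\ge C\ell\sqrt{w+1/m}$. Then the scan rejects with probability at
least $0.96$.
\end{lemma}
\begin{proof}
Under the null, given all positions, the labels are independent fair signs.
Each $T$ is a quadratic polynomial in them with second moment $2V$. Bonami's
inequality $\|T\|_r\le(r-1)\|T\|_2$ for $r\ge2$ \citep[Theorem~9.21]{od}, at
$r=\log(100M_0)$, bounds each rejection probability by $1/(100M_0)$.

For the power, use the largest pilot intensity $m'=m2^{-i}$ not exceeding
$1/(200w)$. Each of the $s$ cells is deleted with probability at most $1/200$,
so at least half survive with probability $0.99$. Summing over surviving cells,
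put
\[
v=n^2\sum\mu(E)^2,\qquad a=n^2\sum\Delta(E)^2.
\]
Since $x^2e^{-m'x}\le x/m'$, we have $Ev\le n^2/m'$. Thus
$\sqrt v\le Cn\sqrt{w+1/m}$ with probability $0.99$. On these two events,
$a\ge C'\ell\sqrt v$ with $C'$ as large as we wish.

Given the pilot, Poisson moments give $ET=a$, $EV=v$ and
\[
\operatorname{Var}T=\sum\{2n^2\mu(E)^2+4n^3\mu(E)\Delta(E)^2\}
\le2v+4a\sqrt v.
\]
So $T\ge a/2$ and $V\le100v$ with probability at least $0.98$. As
$\log(100M_0)\le C\ell$, the scan then rejects.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
With probability at least $0.98$, the data do not run out and there are at most
$100m$ anchors. Then $\log G\le C\ell$ on each axis, so every occupied interval
is a disjoint union of at most $C\ell$ runs.

Take the boxes of Lemma~\ref{lem:witness}. If all sides of one of them have lag
at most $h$, it is a disjoint union of at most $(C\ell)^p$ cells, drawn from a
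fixed list of $(h+C\ell)^p$ designs. One of these cells has
$|\Delta(E)|\ge\delta/L$. If $b'$ boxes have this property, then one design
contains $b'/(Lh^p)$ such cells. So Lemma~\ref{lem:quad} applies as soon as
\begin{equation}\label{eq:need}
b'n\delta^2\ge Lh^p\sqrt{w+1/m}.
\end{equation}
It remains to verify \eqref{eq:need}, for some $h\ge1$, with probability $0.98$.

\emph{Case $mw\ge10$.} Each box contains an anchor with probability at least
$1-e^{-5}$, and its lags are then zero. By Markov's inequality we may take
$h=1$ and $b'\ge b/2$. Since $b\delta^2\ge\eps^2/(Lb)$ and $w\le2/b$,
\eqref{eq:need} follows from $n\ge L\sqrt k/\eps^2$.

\emph{Case $mw<10$, with $m=n$.} Let $h$ attain the minimum in \eqref{eq:rate}
and put $N=N_\cS(h)$. Assign each box to a node of a minimal cover at most $h$
levels above it. This splits the boxes into at most $N$ groups. If any box of
a group contains an anchor, then all sides of the covering node are occupied,
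and every box of the group has lags at most $h$.

Discard the groups with fewer than $b/(2N)$ boxes and sort the rest by dyadic
size. This leaves $r$ groups of at least $g$ boxes each, where
$rg\ge b/L$ and $g\ge b/(4N)$. These groups receive anchors independently, each
with probability at least $1-e^{-ng\delta}$. If $ng\delta\ge5$, Markov's
inequality shows that half of them do, with probability $0.98$. Otherwise the
expected number that do is at least $rng\delta/6\ge n\eps/L$, which is large,
and Chebyshev's inequality applies. In both cases, with probability $0.98$,
\[
b'\ge c\,rg\min(1,ng\delta)\ge\frac bL\min\Big(1,\frac{n\eps}N\Big).
\]
So \eqref{eq:need} holds if $n^{3/2}\eps^2\min(1,n\eps/N)\ge Lkh^p$. The two
terms inside the minimum in \eqref{eq:rate} guarantee this.
\end{proof}

\subsection{Two tools for lower bounds}

An \emph{antichain} is a set of addresses none of which descends from another.

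\begin{lemma}\label{lem:anti}
If $\cS$ contains an antichain of size $a\ge C$ and $\eps\le\eps_0$, then a test
that succeeds on $\cS$ needs $n\ge c(a^{2/3}\eps^{-4/3}+a^{1/2}\eps^{-2})$.
\end{lemma}
\begin{proof}
By \citet{cdvv}, this many observations are needed to distinguish $q_1=q_2$ from
total variation distance at least $\eps$, with both errors at most $1/3$, for
distributions on $a$ symbols. Let $A_1,\dots,A_a$ be the antichain under any
direction rule. Put
\[
Q_1=\tfrac12\sum_i\{q_1(i)U_{A_{i,l}}+q_2(i)U_{A_{i,r}}\},
\]
and define $Q_2$ by exchanging $q_1$ and $q_2$. This pair divides only at the
$A_i$, is at the same distance as $(q_1,q_2)$, and can be sampled from draws of
$q_1$ and $q_2$.
\end{proof}

The second tool hides the scales of the differences. Fix $1\le q\le p$. A
\emph{layout} consists of finitely many disjoint nodes $A_i$ of one partition
tree, called \emph{slots}, and for each slot a finite rooted tree whose vertices
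have at most two children. The leaves are called \emph{tips}. Each vertex
carries the law of a random finite word, possibly empty, in the letters
$1,\dots,q$.

A layout is embedded in $\Omega$ as follows, with all choices independent. The
root of the $i$th tree receives $A_i$. A vertex $u$ that has received a box
draws its word. For each letter $j$ in turn, it halves the current box in
direction $j$ and keeps a half chosen by a fair coin. Call the result $B_u$. If
$u$ is not a tip, $B_u$ is halved in direction $1$ and the halves are dealt at
random to the children of $u$, one to each.

For a tip $v$ and an ancestor $u$, possibly $v$ itself, let $f$ be the
probability function on $\mathbb Z^q$ of the numbers of cuts in each direction
between the box received by $u$ and $B_v$. With $\nabla_jf(a)=f(a)-f(a-e_j)$,
define the \emph{roughness} of this path as $\|\nabla_1\cdots\nabla_qf\|_1$.
Convolution does not increase this norm, which gives the following fact.

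\begin{quote}
(R) Suppose that a word on the path contains, for each $j\le q$, a run of the
letter $j$ with length uniform on $\{0,\dots,x-1\}$, these lengths being
independent of each other and of the rest of the word. Then the roughness is at
most $(2/x)^q$.
\end{quote}

Let $\omega(v)$ be the roughness from the root. For distinct tips $v,v'$ in one
slot, let $\omega(v,v')$ be the roughness from the highest ancestor of $v$ that
is not an ancestor of $v'$. Put $\omega(v,v)=1$. For $\lambda>0$ define
\[
\Xi_i=\lambda^2\sum_v\omega(v)+\lambda^3\sum_{v,v'}\omega(v,v'),
\qquad\Xi=\sum_i\Xi_i,
\]
where $v,v'$ range over the tips of slot $i$.

\begin{lemma}\label{lem:decoy}
Let $\eps\le1/4$ and $n\ge C$. Suppose that a layout with $Z$ tips satisfies:
\begin{enumerate}
\item[(i)] each slot has at most $1/\lambda$ tips, and $\lambda Z\ge4n\eps$;
\item[(ii)] each point of $\Omega$ lies in the box of some tip with probability
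at most $1/(1000n)$;
\item[(iii)] $\Xi\le c\sqrt n$.
\end{enumerate}
Then there is a random pair $(Q_1,Q_2)$, defined jointly with the embedding,
against which every test using at most $n/4$ observations per group has average
power at most $0.15$. With probability at least $0.99$, the pair is at distance
at least $\eps$, and, when each tip box is cut in directions $1,\dots,q$ in
turn, it divides only at the nodes $q-1$ levels below the tip boxes.
\end{lemma}
\begin{proof}
\emph{Step 1: the signal.} Put $\mu_i=\lambda\sum_vU_{B_v}$ in slot $i$. Its
total mass is nonrandom and at most $1$. On $B_v$ let
$\eta=\zeta_v\psi_1\cdots\psi_q$. Here the $\zeta_v$ are independent fair signs,
and $\psi_j$ is $+1$ on one half of $B_v$ in direction $j$ and $-1$ on the
other.

Draw a Poisson process of intensity $\mu_i$ and label its points independently,
with mean $\eta$ under the alternative and mean $0$ under the null. Average over
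the embedding and the signs. Let $\Theta_i$ be the difference of the two
resulting laws, and $\Theta_{i,t}$ its restriction to configurations of $t$
points. We claim that
\begin{equation}\label{eq:theta}
\|\Theta_{i,t}\|\le2^tt^4\,\Xi_i/t!.
\end{equation}

Expanding $\prod_j(1+y_j\eta(x_j))$ and summing over the labels $y_j$ gives
\[
t!\,\|\Theta_{i,t}\|\le\sum_{\emptyset\ne S\subset\{1,\dots,t\}}\lambda^t
\sum_{v_1,\dots,v_t}
\Big\|E\Big[\prod_{j\in S}\eta(x_j)\prod_{j\le t}U_{B_{v_j}}(dx_j)\Big]\Big\|.
\]
Each norm is at most $1$. It vanishes unless every tip occurs an even number of
times among $(v_j)_{j\in S}$. Let $Z_i$ be the number of tips in the slot. A set
with $|S|\ge4$ needs two disjoint coinciding pairs, so it contributes at most
$t^4(\lambda^2Z_i)^2\le t^4\lambda^3Z_i\le t^4\Xi_i$.

Now let $S=\{1,2\}$ and $v_1=v_2=v$, and suppose that no other $v_j$ equals $v$.
Let $u$ be the highest ancestor of $v$ that is an ancestor of none of
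$v_3,\dots,v_t$. Condition on the embedding outside the subtree of $u$,
including the box that $u$ receives. Given the vector $a$ of cut counts, the
sides of $B_v$ are independent uniform dyadic subintervals of the sides of that
box, $a_j$ levels down.

Let $\nu^j_b$ be the law of two independent uniform points in a uniformly chosen
subinterval $b$ levels down on axis $j$. Since
$\psi_j(x_1)\psi_j(x_2)=2\cdot1\{\text{same half}\}-1$, the signed law of the
first $q$ coordinates of $(x_1,x_2)$ is
\[
\sum_af(a)\bigotimes_{j\le q}(\nu^j_{a_j+1}-\nu^j_{a_j})
=(-1)^q\sum_a(\nabla_1\cdots\nabla_qf)(a)\bigotimes_{j\le q}\nu^j_{a_j}.
\]
The law of the remaining coordinates does not depend on $a$. The norm is
therefore at most $\omega(v)$ if $t=2$, and at most $\sum_{j\ge3}\omega(v,v_j)$
if $t\ge3$. The latter bound also holds when some other $v_j$ equals $v$. As
$\lambda Z_i\le1$, the set $S$ contributes at most $t\,\Xi_i$. This proves
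\eqref{eq:theta}.

\emph{Step 2: the decoys.} Let $\pi_{i,t}=|\Theta_{i,t}|/\|\Theta_{i,t}\|$. If
$\Theta_{i,t}=0$, let it be any law of $t$ labelled points in $A_i$.
Independently of the embedding, draw in each slot a Poisson process of
\emph{templates} with intensity
\[
\frac{n\Xi_i}{\Xi}\sum_{t\ge1}2^{-t}\pi_{i,t}.
\]
A template with positions $x_1,\dots,x_t$ adds the \emph{decoy}
$\sum_j\delta_{x_j}$ to the intensity of the data. Points drawn from a decoy
have fair labels under both hypotheses.

Call the labelled points drawn from one decoy, or from one $\mu_i$, a
\emph{batch}. The batch of a decoy reproduces its template with probability at
least $(2e)^{-t}$. So the nonempty decoy batches in slot $i$ form a Poisson
process whose intensity satisfies
\[
\Gamma_i\ge\frac{n\Xi_i}{\Xi}\sum_{t\ge1}(4e)^{-t}\pi_{i,t}.
\]
By \eqref{eq:theta}, the density $g_i=d\Theta_i/d\Gamma_i$ exists and
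\[
\int g_i\,d\Gamma_i=0,\qquad
\int g_i^2\,d\Gamma_i\le\frac{\Xi}{n\Xi_i}\sum_t(4e)^t\|\Theta_{i,t}\|^2
\le\frac{C\,\Xi\,\Xi_i}{n}.
\]

\emph{Step 3: indistinguishability.} Reveal the unordered collection of nonempty
batches in each slot, which determines the data. Let $P_{0,i}$ and $P_{1,i}$ be
its laws under the two hypotheses, and $\Pi_i$ the law of the decoy batches
alone. Mecke's formula \citep[Theorem~4.1]{lp} states that, for a Poisson
process $\xi$ of intensity $\Gamma$,
\[
E\sum_{z\in\xi}F(z,\xi)=\int EF(z,\xi+\delta_z)\,\Gamma(dz).
\]
Hence $P_{1,i}-P_{0,i}$ has density $\sum_{z\in\xi}g_i(z)$ with respect to
$\Pi_i$, and this density has second moment $\int g_i^2\,d\Gamma_i$. The batch
from $\mu_i$ is empty with probability at least $1/e$, so $P_{0,i}\ge\Pi_i/e$.
Thus $\chi^2(P_{1,i},P_{0,i})\le C\Xi\,\Xi_i/n$. The slots are independent, so
the total $\chi^2$ divergence is at most $\exp(C\Xi^2/n)-1$. By (iii), the total
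variation distance is at most $0.01$.

\emph{Step 4: the pair.} Let $\tilde\mu$ be the sum of the $\mu_i$ and the decoys,
and let $W$ be its mass. Put
\[
Q_1=\Big(\tilde\mu+\sum_i\eta\mu_i\Big)\Big/W,\qquad
Q_2=\Big(\tilde\mu-\sum_i\eta\mu_i\Big)\Big/W.
\]
Under the null, take both equal to $\tilde\mu/W$. The total decoy mass has mean
$2n$ and variance $6n$, so it lies in $[n,3n]$ with probability at least
$1-6/n$. The distance between $Q_1$ and $Q_2$ is then at least
$\lambda Z/(\lambda Z+3n)\ge\eps$. The points with each label are a Poisson$(W/2)$
number of independent draws from the corresponding distribution, and both
numbers exceed $n/4$ with probability $1-O(1/n)$. Step 3 now gives the bound on
power.

By (ii), the expected number of decoy atoms in tip boxes is at most $0.002$.
Suppose that there are none. Every node that is not at least $q$ levels inside a
tip box has equal mass under $Q_1$ and $Q_2$. On each node $q$ levels inside a
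tip box, one of the two vanishes. So the pair divides only where stated.
\end{proof}

In the applications we may assume $\eps\ge k^{-1/2}$. For smaller $\eps$ the term
$k^{1/2}/\eps^2$ dominates each claimed rate up to a constant, and
Lemma~\ref{lem:anti} will supply that term. We use Lemma~\ref{lem:decoy} only
with $n\le k^{3/2}$. For large $k$, condition (ii) then holds whenever the word
at each root starts with $\sigma=\lfloor2\log_2k\rfloor$ copies of the letter $1$.

\subsection{Proof of Theorem \ref{thm:profile}}\label{s:profile}

The upper bound follows from Theorem~\ref{thm:upper}. The family contains the
set of all addresses of level $\lfloor\log_2k\rfloor$, so Lemma~\ref{lem:anti}
gives the term $k^{1/2}/\eps^2$.

Let $n_0$ be the minimum in \eqref{eq:rate}. Taking $h=1$ shows that
$k^{2/3}/\eps\le n_0\le2k^{9/10}/\eps$. Put $n=n_0/\log^{p+2}k$ and
$J=\lfloor\log_2k\rfloor-p$. Choose $M=2^{g_0}$ in $[4n\eps,8n\eps)$, so that
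$1\le g_0\le J$ for large $k$. Define
\[
\Lambda=\min_hh^p\max\{1,N(h)/M\}.
\]
For each $h$, $n_0$ is at most twice one of the two terms in braces in
\eqref{eq:rate}. Since $M\le8n_0\eps$, this gives
\begin{equation}\label{eq:n0}
n_0^{3/2}\eps^2\le Ck\Lambda.
\end{equation}

\emph{The layout.} Take $q=p$. The slots are the $M$ nodes of level $g_0$ under
cuts in direction $1$. Each holds a complete binary tree whose generations are
numbered $g_0,\dots,J$. Put
\[
H_g=\min\{h:N(h)<2^g\},\qquad x_g=\Big\lceil\frac{H_g}{4p(J+1)}\Big\rceil.
\]
A vertex of generation $g$ has the word $1^{X_1}\cdots p^{X_p}$, where the $X_j$
are independent and uniform on $\{0,\dots,x_g-1\}$. Its length is at most
$H_g/(4(J+1))$. Roots also have the prefix $1^\sigma$. With $\lambda=M/2^J$,
conditions (i) and (ii) hold.

\emph{Membership in the family.} There are $2^{J+p-1}\le k$ dividing nodes, which
settles $h\le4\log_2k$. For larger $h$, let $g\le J$ be maximal with
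$2^g\le N(h)$. Cover by the $2^g$ nodes $B_u$ of generation $g$, or by the nodes
of level $g$ if $g<g_0$. Every later generation $g'$ has $H_{g'}\le h$. So each
dividing node lies at most $J+p+\sigma+h/4<h$ levels below the cover. The case
$h=D$ has $g=0$, and shows that all dividing nodes have level less than $D$.

\emph{Condition (iii).} For a tip $v$ and $g>g_0$, exactly $2^{J-g}$ tips first
separate from $v$ at generation $g$. By (R),
\[
\Xi\le C2^J\lambda^2\Big(\lambda+\sum_{g=g_0}^J\frac{M}{2^gx_g^p}\Big).
\]
The choice $h=1$ gives $\Lambda\le k/M$, so $\lambda\le C/\Lambda$. The choice
$h=H_g$ gives $\Lambda\le H_g^p2^g/M$. With \eqref{eq:n0}, we obtain
\[
\Xi\le C\log^{p+1}k\,\frac{M^2}{k\Lambda}
\le C\log^{p+1}k\,\Big(\frac n{n_0}\Big)^{3/2}\sqrt n\le c\sqrt n
\]
for large $k$. Lemma~\ref{lem:decoy} gives $n^*>n/4$. \qed

\subsection{Proof of Theorem \ref{thm:markov}}\label{s:markov}

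We use three standard facts about Galton--Watson trees with bounded,
nondegenerate offspring \citep{an}. A critical tree survives $h$ generations
with probability at most $C/h$. A tree with $0$ or $2$ children, equally likely,
has at least $x\ge1$ leaves with probability at least $cx^{-1/2}$. In a
supercritical tree, the generation size divided by its mean has a positive
limit almost surely on survival.

The expected number $m_j$ of members of $\cS$ at level $j$ satisfies
\[
m_j=2\beta m_{j-1}+\gamma(1-2^{1-j}m_{j-1}).
\]
It follows that $2^{-j}m_j\to0$, and that $k$ has the orders stated in
Section~\ref{sec:markov}.

\paragraph{Upper bounds}
We have $|\cS|\le20k$ with probability at least $0.95$. Theorem~\ref{thm:upper}
with $h=1$ gives the first two cases, and with $h=D\le C\log k$ it gives the
last.

Let $\beta=1/2$ and $p=1$. Take the members of $\cS$ that have no parent in
$\cS$. Add the members at levels divisible by $h$ from which an unbroken path in
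$\cS$ continues for $h$ more levels. These addresses cover $\cS$ at radius $2h$.
As $m_j\le CD$,
\[
EN_\cS(2h)\le CD+CD^2/h^2.
\]
For $h=\lceil(k\eps)^{1/8}\rceil$ this is at most $Ck/h^2$. Markov's inequality
and Theorem~\ref{thm:upper} give the third case.

\paragraph{Seeds}
Generate $\cS$ by comparing independent uniform variables, one for each address
of the infinite tree, with the transition probabilities. Call an address of
level $j$ a \emph{seed} if its variable is below $\gamma2^{-j}$ and
$\gamma2^{-j}\le\beta$. A seed of level less than $D$ belongs to $\cS$ whatever
the state of its parent.

Let $j_0=\lceil\log_2D\rceil$. Below each address of level $j_0$, find the first
level in $[D/4,D/2]$ that contains a seed, and select one seed there uniformly.
The chance that level $j$ contains one is $1-(1-\gamma2^{-j})^{2^{j-j_0}}$. This
has order $1/D$ and is nonincreasing in $j$. So with probability $1-o(1)$,
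between $cD$ and $2D$ of these independent searches succeed.

Given success, the level of the selected seed has a probability function that is
nonincreasing on its range and at most $C/D$. Given the level, its address is
uniform. The variables below it have not been examined.

In the arguments below, a suitable layout exists with probability at least
$0.95$. Given the layout, the relevant addresses have the law of its random
embedding, and we choose the direction rule to match. The pair of
Lemma~\ref{lem:decoy} then lies in $\cQ(\cS,\eps)$, outside a further event of
probability $0.02$. A test that succeeds with probability $0.9$ would have
average power above $0.7$, whereas the lemma allows at most $0.2$. So verifying
(i)--(iii) proves $n^*>n/4$. To apply Lemma~\ref{lem:anti}, it is enough that
$\cS$ contain an antichain of size $ck$ with probability above $0.1$.

\paragraph{Lower bound for $\beta>1/2$}
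Given the variables down to any large level, the next level has, with
probability at least $c$, a seed whose cluster survives forever. By L\'evy's
zero--one law such a seed exists almost surely. Hence, with probability at least
$1/2$, level $D-1$ has $c(2\beta)^D$ members of $\cS$. Apply
Lemma~\ref{lem:anti}.

\paragraph{Lower bound for $\beta<1/2$}
The $Z$ selected seeds form an antichain, and $Z$ has order $k$. This gives the
term $k^{1/2}/\eps^2$. Now take $q=1$, and let the slots be the level-$j_0$ nodes
with a successful search. Each holds one tip, the selected seed, so
$\omega(v)\le C/D$. Its word is longer than $\sigma$, so (ii) holds. Put
\[
n=k^{4/5}\eps^{-6/5}/\log k,\qquad\lambda=4n\eps/Z\le1.
\]
Then (i) holds, and $\Xi\le C(\lambda^2+k\lambda^3)=o(\sqrt n)$.

\paragraph{Lower bound for $\beta=1/2$}
Put $q=\min(p,2)$. We find a layout inside the critical clusters using the
self-similarity of Horton--Strahler orders \citep[see][]{bww}, and derive the
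properties that we need.

\emph{Step 1: orders.} Let $T$ be empty with probability $1/2$, and otherwise a
node with two independent copies of $T$ below it. The empty tree has order $0$.
A node whose subtrees have orders $a$ and $b$ has order $\max(a,b)$ if $a\ne b$,
and $a+1$ if $a=b$. The probability $p_i$ of order $i\ge1$ satisfies
\[
p_i=\tfrac12p_{i-1}^2+p_i\sum_{j<i}p_j,
\]
so $p_i=2^{-i-1}$.

A tree conditioned on order $i\ge1$ therefore has the following form. It begins
with a \emph{trunk} of $G_i$ nodes, where $\Pr(G_i=g)=2^{-i}(1-2^{-i})^g$ for
$g\ge0$. Each trunk node has, on a random side, an independent subtree
conditioned on order less than $i$. The trunk is followed by a \emph{fork}, a
node with two independent subtrees of order $i-1$.

Call a maximal subtree of order $i$ an \emph{$i$-block}. Its trunk carries on
average $2^{i-j-1}$ side subtrees of order $j<i$. The expected number $y_d$ of
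$(i-d)$-blocks in an $i$-block thus obeys $y_0=1$ and
$y_d=2y_{d-1}+\sum_{e<d}2^{d-e-1}y_e$. Hence
\begin{equation}\label{eq:count}
y_d=(2\cdot4^d+1)/3\le4^d.
\end{equation}
Let $Y_i$ be the number of $2$-blocks in an $i$-block. Conditioning on the orders
of the subtrees at its trunk and fork gives
\[
\operatorname{Var}Y_i\le2\operatorname{Var}Y_{i-1}
+\sum_{j<i}2^{i-j-1}\operatorname{Var}Y_j+C16^i.
\]
The last term bounds the variance of a sum of $G_i$ independent terms with mean
at most $C2^i$ and second moment at most $C8^i$. Since
$2/16+\sum_{d\ge1}2^{d-1}16^{-d}<1$, induction gives
\begin{equation}\label{eq:second}
EY_i^2\le C16^i.
\end{equation}

\emph{Step 2: slots.} Take $\lfloor c_1D\rfloor$ selected seeds. From the left
child of each, follow the addresses whose variables are below $1/2$, with no
limit on depth. This gives independent copies of $T$. If $c_1$ is small, then
with probability $0.99$ they all die before level $D$, and so lie in $\cS$. We do
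not condition on this event.

Fix $I\ge1$ with $2^I=o(D)$. A copy of $T$ has order at least $I$ with
probability $2^{-I}$. At a node of order at least $I$, the events that both
subtrees have order at least $I$ and that both have order $I-1$ are equally
likely. Otherwise exactly one subtree has order at least $I$. So, given order at
least $I$, the number of $I$-blocks is distributed as the number of leaves of a
tree with $0$ or $2$ children, equally likely.

For small $c_2$ it follows that, with probability $0.99$, our trees contain at
least $M=\lceil c_2k4^{-I}\rceil$ $I$-blocks. Use the roots of the first $M$ as
slots, with all cuts above them in direction $1$. Given their addresses, these
blocks are independent trees of order $I$, because replacing one by another tree
of order $I$ changes no order outside it.

The case $I=1$ gives an antichain of size $ck$, and hence the term
$k^{1/2}/\eps^2$. From now on let $I$ be the least integer with
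\begin{equation}\label{eq:I}
2^{(3+q)I}\ge\sqrt{k\eps}\,\log^6k.
\end{equation}
Since $\eps\ge k^{-1/2}$, we have $k^{1/20}\le2^I=o(D)$. Choose an integer
$\kappa$ with $100I\le2^\kappa<200I$.

\emph{Step 3: hidden lengths.} If $0\le X\le x$ is an integer variable
independent of $G_i$, then for every $g$,
\[
\Pr(G_i=g)\ge(1-2^{-i})^x\Pr(G_i+X=g).
\]
So the law of a tree of order $i$ is a mixture of two laws. The first has weight
at least $1-x2^{-i}$. It is obtained by taking a tree of order $i$ and adding $X$
trunk nodes at its top, with fresh side subtrees. Call the second the residual
law.

Apply this with $X=X_1+X_2$, where $X_1,X_2$ are independent and uniform on
$\{0,\dots,x_i-1\}$, and $x_i=\lceil2^{i-\kappa}\rceil$. For $i=I$, add $\sigma$
to $X$. By induction on the order, the block in each slot can be generated in
three stages.
\begin{enumerate}
\item Draw a tree of order $I$, called the \emph{core}.
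\item Independently declare each block of the core \emph{bad}, with the weight of
the residual law for its order. This is at most $2^{1-\kappa}$, plus
$\sigma2^{-I}$ for the top block.
\item Replace each maximal bad block by a draw from the residual law. Lengthen
the trunk of every remaining block of the core by its own independent $X$.
\end{enumerate}

\emph{Step 4: the layout.} Declare the fork of a $2$-block of the core to be a
tip if three conditions hold:
\begin{enumerate}
\item[(a)] no block containing it is bad;
\item[(b)] the orders of successive blocks containing it differ by at most
$\kappa$;
\item[(c)] the core has at most $K=C_14^I$ $2$-blocks.
\end{enumerate}
By \eqref{eq:count}, a slot has on average between $\frac23\cdot4^{I-2}$ and
$4^{I-2}$ candidates. Condition (a) removes an expected fraction at most
$I2^{1-\kappa}+\sigma2^{-I}\le0.03$. Condition (b) removes on average at most
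\[
\sum_{i\le I}4^{I-i}\sum_{j<i-\kappa}2^{i-j-1}4^{j-2}
\le I2^{-\kappa}4^{I-2}\le0.01\cdot4^{I-2}.
\]
Condition (c) removes on average at most $EY_I^2/K$, which is at most
$0.01\cdot4^{I-2}$ for large $C_1$ by \eqref{eq:second}. The slots are
independent and $M\to\infty$. So Chebyshev's inequality gives $Z\ge ck$ with
probability $1-o(1)$.

In each slot that has a tip, take the part of the core spanned by the root and
the tips, and forget left and right. Give the top vertex of each of its blocks
the word $1^{X_1}q^{X_2}$, preceded at the root by $1^\sigma$. All other words are
empty. This layout is a function of the slots, the unordered cores and the bad
marks. Given these, the lengths $X_1,X_2$ keep their independent uniform laws,
and all choices of left and right are fair. So the actual addresses of the tips
have the law of the random embedding.

Each tip is the fork of a $2$-block, so it and both its children belong to the
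tree. On the event of Step 2, the dividing nodes of Lemma~\ref{lem:decoy}
therefore lie in $\cS$, both for $q=1$ and for $q=2$.

\emph{Step 5: roughness.} Put $\lambda=1/K$ and $n=c_3k/(4^I\eps)$, with $c_3$ so
small that (i) holds. The prefix gives (ii). By (R),
$\omega(v)\le2^{q(1+\kappa-I)}$.

Let $v\ne v'$ be tips in one slot, and let $i$ be the order of the smallest block
containing both. The next smaller block containing $v$ excludes $v'$, and has
order at least $i-\kappa$ by (b). Its word lies on the path that defines
$\omega(v,v')$. Hence
\[
\omega(v,v')\le2^{q(1+2\kappa-i)}.
\]
By \eqref{eq:count} and \eqref{eq:second}, a slot has on average at most
$4^{I-i}\cdot C16^i$ such pairs. Including the terms with $v=v'$, and using
$q\le2$ and $2^\kappa\le C\log k$, we get
\[
E\,\Xi\le CM4^I\log^4k\,\Big(\lambda^22^{-qI}
+\lambda^3\sum_{i\le I}2^{(2-q)i}\Big)
\le Ck\,2^{-(4+q)I}\log^5k.
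\]
By \eqref{eq:I}, this is at most $C\sqrt n/\log k$. So (iii) holds with
probability $1-o(1)$, and
\[
n^*>\frac n4\ge\frac{c}{\log^3k}\cdot\frac k\eps\,(k\eps)^{-1/(3+q)}.
\]
Up to the logarithm, this is $k^{3/4}\eps^{-5/4}$ for $q=1$ and
$k^{4/5}\eps^{-6/5}$ for $q=2$. \qed

\subsection{Proof of Proposition \ref{prop:known}}\label{s:known}

We may assume $|\cS|\le20k$. Given $\mu$, simulate the anchors and the pilot at
intensity $m=C(k/\eps)\log^3(2k/\eps)$. In Lemma~\ref{lem:witness} we then have
$mw\ge m\delta\ge10$. Only the first case in the proof of
Theorem~\ref{thm:upper} occurs, and it requires only $n\ge L\sqrt k/\eps^2$.

The lower bound is the argument of \citet{pan}. In every setting above we found
an antichain $A_1,\dots,A_a$ with $a\ge ck$. Let $\mu=a^{-1}\sum_iU_{A_i}$, and let
$\eta$ be $\eps\zeta_i$ on $A_{i,l}$ and $-\eps\zeta_i$ on $A_{i,r}$, with
independent fair signs $\zeta_i$. The pair $(1\pm\eta)\mu$ lies in
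$\cQ(\cS,\eps)$ and has pooled distribution $\mu$. For a labelled Poisson sample
of intensity $n\mu$, the $\chi^2$ divergence of this mixture from the null is
\[
\cosh^a(n\eps^2/a)-1\le\exp\{n^2\eps^4/(2a)\}-1.
\]
Hence $n^*\ge c\sqrt k/\eps^2$. \qed

\end{document}
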